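# Finite Runs of the Integral Basis Method With Local Relaxations: Existence Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Integral Basis Method of Haus, Köppe and Weismantel replaces improving columns of a tableau by irreducible solutions of discrete relaxations. It is finite on bounded programs once a bounding row is added, and it may run forever on unbounded ones. Fix $k\ge1$, and admit as relaxations the subsystems of at most $k$ rows together with the one-row relaxations that treat equal coefficients equally, such as Gomory cuts. We prove that it is undecidable whether some sequence of choices makes the method stop, even for tableaux of fixed size whose basic solution is optimal. The shortest such sequence has no computable bound. In the variant based on Gomory cuts, every computable selection rule runs forever on some tableaux for which other choices succeed. For one-row relaxations, an optimal basic solution and non-negative reduced costs, we give a decidable criterion for the existence of a finite run.

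## 1. Introduction

Finiteness has been a delicate matter for primal integer programming algorithms since the work of Young [You68] and Glover [Glo68], whose convergence proofs rely on careful selection rules.

The Integral Basis Method of Haus, Köppe and Weismantel [HKW03] works with columns instead of cuts. It deletes a column of positive reduced cost and appends columns for the irreducible solutions that involve it. When these solutions are computed for the whole system, the method is always finite [HKW03, Theorem 4.2], but its steps are prohibitively expensive. The practical variants therefore use relaxations derived from a single row. They are finite if the feasible region is bounded and a bound on the sum of the variables is added to the tableau [HKW03, Lemma 5.5]. On an unbounded region they can cycle [HKW03, Example 5.4].

This leaves three natural ways to improve the finiteness result. One could characterize the programs on which the method can stop, bound the number of steps needed on those programs, or find a selection rule that stops whenever possible. We show that none of these can be done effectively.

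In section 2 we define *$k$-local* relaxations. They comprise all subsystems of at most $k$ rows, as well as the Gomory cuts and shifted knapsack inequalities of [HKW03]. Our main result, Theorem 2.2, concerns a one-parameter family of tableaux of fixed size for each $k$. On this family the existence of a finite $k$-local run is undecidable, and the length of the shortest one has no computable bound. Moreover, no computable rule for the Gomory-cut variant stops on all members that admit a finite run.

The tableaux are built from two-counter machines in section 3. The difficulty is that the method is free to choose its columns and rows, so nothing obliges it to follow the machine. We exploit the fact that a column of reduced cost zero is never removed. A step that cheats creates such a column, and this column prevents termination for good. Section 4 derives a lower bound for all $k$-local runs, section 5 turns a halting computation into a finite run, and section 6 completes the proof.

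Section 7 shows that negative reduced costs are essential when one row is used at a time. If there are none and the basic solution is optimal, the existence of a finite run can be decided by solving one integer program.

We know of no earlier undecidability result for the Integral Basis Method. The closest work in spirit shows that the simplex method with particular pivot rules performs NP-hard or PSPACE-hard computations [APR14, DS15, FS15]. Our lower bound holds for all choices simultaneously. Reductions from counter machines are standard in the termination analysis of linear programs with loops; see [BGOW26]. We borrow the idea of generating both outcomes of a zero test and refuting the false one on a side branch from work such as [LMSS92, Jan95].

## 2. Column Substitutions and Local Relaxations

We describe a tableau by its non-basic part,

$$\max\{\,c^\top z : Az\le b,\ z\in\mathbf Z_+^N\,\},$$

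with integral data and $b\ge0$. The basic solution is $z=0$. A *column* $v$ consists of its entries $v(i)$ and its reduced cost $c(v)$, called its *cost* for short. Its variable is $z_v$, with unit vector $e^v$. The column is *improving* if $c(v)>0$, and it *violates* row $i$ if $v(i)>b_i$. For a set $I$ of rows, put

$$\mathscr F_I=\{\,z\in\mathbf Z_+^N : A_Iz\le b_I\,\}.$$

A *discrete relaxation* is a set $\mathscr F'=\{z\in\mathbf Z_+^N:A'z\le b'\}$ containing the feasible region. A non-zero element of $\mathscr F'$ is *irreducible* if it is not a sum of two or more non-zero elements of $\mathscr F'$.

We study the method as given in [HKW03, Table 4]. It stops if no column is improving. Otherwise it selects an improving column $v$, and stops with an augmenting direction if $v$ violates no row. In the remaining case it makes a *step*:

1. Choose a discrete relaxation $\mathscr F'$ with $e^v\notin\mathscr F'$.
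2. For each irreducible $z\in\mathscr F'$ with $z_v>0$, append a column with entries $Az$ and cost $c^\top z$.
3. Delete $v$.

We say that the step *substitutes* $v$. A *run* is an execution of the method, and it is *finite* if the method stops. We use three elementary facts.

- **(F1)** A column of cost at most zero is never deleted.
- **(F2)** Every element of $\mathscr F'$ is a sum of irreducible ones. In particular, if $z\in\mathscr F'$ and $z_v=1$, then some irreducible $y\le z$ has $y_v=1$.
- **(F3)** Every column is a non-negative integral combination of the original columns. Hence, if $z=0$ is optimal, the method stops exactly when no improving column is left.

A *Gomory step* substitutes $v$ *along* a violated row $i$. Its relaxation is

$$z_v\le\sum_{g:\,g(i)<0}\lceil -g(i)/v(i)\rceil\, z_g,$$

and by [HKW03, Theorem 6.1] its new columns are

$$g+\lambda v\qquad\text{for } g(i)<0,\quad 1\le\lambda\le\lceil -g(i)/v(i)\rceil. \tag{2.1}$$

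If $g(i)=-1$, only $g+v$ occurs. A *Gomory run* consists of Gomory steps; this is the algorithm of [HKW03, Table 5]. A *selection rule* for it names an improving column and a violated row, given the initial tableau and the steps made so far.

**Definition 2.1.** A step substituting $v$ is *$k$-local* and *uses* the row set $I$ if one of the following holds.

- (a) $\mathscr F'=\mathscr F_I$ and $|I|\le k$.
- (b) $I=\{i\}$, $\mathscr F'\supseteq\mathscr F_I$, and any two variables other than $z_v$ with equal coefficients in row $i$ have equal columns in $A'$.

A run is *$k$-local* if all its steps are.

In both cases $v$ violates a row of $I$, because $e^v\notin\mathscr F'$. Gomory steps and the shifted inequalities (6.13) of [HKW03] are of type (b). The substitutions obtained there from primitive partition identities use a complete row, which is a relaxation of type (a).

**Theorem 2.2.** *For every $k\ge1$ there is a family of tableaux $T(n)$, $n\in\mathbf Z_+$, with $b=0$ and optimal basic solution, which differ only in two entries, equal to $n$ and $-n$. All other matrix entries lie in $\{-1,0,1,2\}$, all costs lie in $\{-8,\dots,7\}$, and the following hold.*

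- *(a) $T(n)$ has a finite $k$-local run if and only if it has a finite Gomory run. The set $H$ of these $n$ is undecidable.*
- *(b) There is no computable function $f$ such that every $T(n)$ with $n\in H$ has a finite $k$-local run of at most $f(n)$ steps.*
- *(c) Every computable selection rule produces an infinite Gomory run on $T(n)$ for infinitely many $n\in H$.*

## 3. From Counter Machines to Integer Tableaux

A *two-counter machine* $M$ has finitely many states and two counters $x_1,x_2\in\mathbf Z_+$. Each state is halting, or increments a counter, or tests a counter. A test leads to one state if the counter is zero; otherwise it decrements the counter and leads to another. Each possible outcome of an instruction is a *branch*, of type inc $r$, zero $r$ or dec $r$, where $r\in\{1,2\}$ names the counter.

We give $M$ two start states $q_1,q_2$. For $\sigma\in\{1,2\}$, *computation $\sigma$* starts in $q_\sigma$ with counters $(n,0)$. Let $\theta_\sigma(n)\in\mathbf Z_+\cup\{\infty\}$ be the number of instructions it executes.

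The tableau $T_k(M,n)$ has right-hand side zero and the following rows:

- *node rows*: $S_1$, $S_2$, a row $q$ for every state, and rows $\beta_0,\dots,\beta_{2k}$ for every branch $\beta$;
- *counter rows* $X_1^+,X_1^-,X_2^+,X_2^-$;
- an *exit row* $E$;
- *drain rows* $D_0,\dots,D_{2k}$.

Write $[i]$ for the unit vector of row $i$. Put $\ell(\beta)=r$ if $\beta$ has type zero $r$, and $\ell(\beta)=4$ otherwise. Define

$$\Gamma_E=\{4,5,6,7,8\},\qquad \Gamma_{S_\sigma}=\Gamma_E\setminus\{7\},\qquad \Gamma_{X_r^+}=\Gamma_E\setminus\{4+r\},$$

and $\Gamma_i=\emptyset$ for all other rows. Table 1 lists the columns.

**Table 1.** The columns of $T_k(M,n)$. Here $\beta$ ranges over the branches and leads from $q$ to $q'$. We put $\beta_{2k+1}=q'$.

| Column | Entries | Cost |
|---|---|---|
| start column $t$ | $[S_1]+[S_2]+[E]+n[X_1^+]-n[X_1^-]$ | $7$ |
| arc $S_\sigma\to q_\sigma$ | $[q_\sigma]-[S_\sigma]$ | $-3$ |
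| arc $q\to\beta_0$ | $[\beta_0]-[q]$, plus $[X_r^+]$ for inc $r$, plus $[X_r^-]$ for dec $r$ | $0$ |
| arc $u_\beta\colon\beta_0\to\beta_1$ | $[\beta_1]-[\beta_0]$, minus $[X_r^-]$ for inc $r$, minus $[X_r^+]$ for dec $r$ | $\ell(\beta)$ |
| arc $\beta_1\to\beta_2$ | $[\beta_2]-[\beta_1]$ | $-\ell(\beta)$ |
| arc $\beta_j\to\beta_{j+1}$, $2\le j\le 2k$ | $[\beta_{j+1}]-[\beta_j]$ | $0$ |
| outlet $h_i$, $i$ not a drain row | $[D_0]-[i]$ | $0$ |
| trap $h_{i,\gamma}$, $\gamma\in\Gamma_i$ | $2[D_0]-[D_{2k}]-[i]$ | $-\gamma$ |
| pump $p_j$, $0\le j<2k$ | $[D_{j+1}]-[D_j]$ | $0$ |
| pump $p_{2k}$ | $[D_0]-[D_{2k}]$ | $-1$ |

The only improving columns are $t$ and the $u_\beta$. All others are permanent by (F1).

Outlets and pumps move any violation to $D_{2k}$ free of charge. Repairing it there lowers the cost, and this is how improving columns can eventually disappear. If a column of cost $\gamma\in\Gamma_i$ is substituted along row $i$, a trap makes that last repair free as well.

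**Lemma 3.1.** *The basic solution of $T_k(M,n)$ is optimal, and the feasible region is unbounded.*

*Proof.* Let $z\ge0$ and $Az\le0$. In the sum of the drain rows, outlets and traps have coefficient $1$ and all other columns have coefficient $0$. So $z$ vanishes on outlets and traps. The sum of the node rows now reads $2z_t\le0$. Hence $z_t=0$ and all node rows hold with equality.

By row $\beta_1$, the arcs $u_\beta$ and $\beta_1\to\beta_2$ have the same value, so their costs cancel. Thus $c^\top z\le0$. Finally, the sum of all pumps vanishes in every row, which gives an unbounded feasible direction. □

Computation $\sigma$ traces a walk along the arcs, starting at $S_\sigma$. A *$\sigma$-configuration* is the sum of $t$ and the arcs of a non-empty finite initial part of this walk. Its *node* is the end of that part, and its *age* is the number of branches entered, counted with repetition. We give $t$ age $0$.

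A row $i$ is *forbidden* for a column $w$ if $c(w)\in\Gamma_i$.

**Lemma 3.2.** *A $\sigma$-configuration is improving, and every row it violates, except the row of its node, is forbidden for it. Every row violated by $t$, except $S_1$ and $S_2$, is forbidden for $t$.*

*Proof.* A configuration has cost $4+\ell(\beta)$ if its node is $\beta_1$, and cost $4$ otherwise. Outside the counter rows it has entry $1$ at its node, at $S_{3-\sigma}$ and at $E$, and vanishes elsewhere. The last two rows are forbidden for the costs $4,5,6,8$.

If the counters are $(x_1,x_2)$, its entries in $X_r^+$ and $X_r^-$ are $x_r$ and $-x_r$. The only exception occurs at a node $\beta_0$, where the first half of an increment or decrement has been added. A decrement occurs only when $x_r\ge1$, so $X_r^-$ is never violated.

Row $X_r^+$ is forbidden unless the cost is $4+r$. In that case the computation is on a branch of type zero $r$, and the entry is $0$.

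The other rows that $t$ can violate are $E$ and $X_1^+$. Both are forbidden for cost $7$. □

## 4. A Lower Bound for All Local Runs

Throughout this section, tableaux arise from $T_k(M,n)$ by $k$-local steps. A column is *clean* if it vanishes on the drain rows. It is *blocking* if it has cost $0$, entry $-1$ in $D_{2k}$, and entry $0$ in $D_j$ for $k<j<2k$. A tableau is *blocked* if it contains a blocking column and an improving column.

**Lemma 4.1.** *A $k$-local step takes a blocked tableau to a blocked tableau. Hence no tableau of a finite $k$-local run is blocked.*

*Proof.* Let $g$ be blocking, and let the step substitute $v$ using $I$. Since $|I|\le k$, there is an index $m\in\{k,\dots,2k\}$ with $D_m\notin I$. Order the rows other than $D_m$ as follows:

$$D_{m+1},\dots,D_{2k},\quad\text{all non-drain rows},\quad D_0,\dots,D_{m-1}.$$

For each of them there is a column of cost zero with entry $-1$ in that row and no positive entry in an earlier row. We take $g$ for $D_{2k}$, the pump $p_j$ for any other $D_j$, and the outlet $h_i$ for a non-drain row $i$.

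Start with $e^v$ and repair the rows in this order by adding copies of these columns. This yields $z\in\mathscr F_I\subseteq\mathscr F'$ consisting of one copy of $v$ and of columns of cost zero. By (F2), a new column of cost $c(v)>0$ is appended. The column $g$ remains by (F1). The last assertion follows from (F3) and Lemma 3.1. □

The next lemma identifies columns that a step cannot avoid creating.

**Lemma 4.2.** *Let a $k$-local step substitute a clean column $v$ using $I$. Let $s_1,\dots,s_m$, $m\ge0$, be clean columns of the tableau, and let $\nu_0,\dots,\nu_{m-1}\in I$ be distinct node rows. If $m\ge1$, assume that, restricted to these rows,*

$$v=[\nu_0],\qquad s_l=[\nu_l]-[\nu_{l-1}]\quad(l<m),\qquad s_m=-[\nu_{m-1}].$$

*Put $w=v+s_1+\dots+s_m$.*

- *(i) If $w$ violates no row of $I$, then $w$ is among the new columns.*
- *(ii) If $w$ violates a row $i\in I$ that is forbidden for it, then the new tableau is blocked.*

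*Proof.* First let the step be of type (a). We construct a vector $z$, starting from $e^v+\sum_l e^{s_l}$. In case (i) nothing is added. In case (ii) we proceed as follows.

1. For each row $i'\in I$ violated by $w$, add $w(i')$ copies of $h_{i'}$. These rows are neither drain rows nor among the $\nu_l$.
2. Either leave these copies as they are, or replace one copy of $h_i$ by the trap $h_{i,c(w)}$.
3. Let $d$ be the resulting entry in $D_0$, and let $\mu\le k$ be least with $D_\mu\notin I$. Add $d$ copies of each of $p_0,\dots,p_{\mu-1}$.

In every case $z\in\mathscr F_I$. Suppose that $y\in\mathscr F_I$, $y\le z$ and $y_v=1$. The rows $\nu_0,\dots,\nu_{m-1}$ successively force $y$ to contain $s_1,\dots,s_m$. The rows violated by $w$ then force all the outlets and the trap, if present. Finally, $D_0,\dots,D_{\mu-1}$ force all the pumps. Hence $y=z$, and $z$ is irreducible by (F2).

This proves (i). In case (ii), the version with the trap gives a blocking column, since $\mu\le k<2k$. The version without it gives a column of cost $c(w)>0$.

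Now let the step be of type (b), with $I=\{i\}$. Then $m\le1$. If $m=1$, we have $w(i)=0$ and are in case (i). The vector $e^v+e^{s_1}$ lies in $\mathscr F'$ and $e^v$ does not, so it is irreducible.

If $m=0$, then $w=v$ violates $i$, and only case (ii) can apply. Applying (F2) to $e^v+v(i)e^{h_i}$ gives an irreducible vector $e^v+\lambda e^{h_i}$ with $\lambda\ge1$. Its column is improving. The outlet $h_i$ and the trap $h_{i,c(v)}$ have the same column in $A'$. Therefore

$$e^v+(\lambda-1)e^{h_i}+e^{h_{i,c(v)}}$$

also belongs to $\mathscr F'$. It is irreducible, because replacing the trap by the outlet in a decomposition would decompose $e^v+\lambda e^{h_i}$. Its column is blocking. □

**Proposition 4.3.** *In a finite $k$-local run on $T_k(M,n)$, the step that substitutes $t$ uses $S_1$ or $S_2$. If it uses $S_\sigma$, the run has at least $\theta_\sigma(n)$ steps. In particular, computation $\sigma$ halts.*

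*Proof.* By Lemma 4.1, case (ii) of Lemma 4.2 never occurs.

We first show that the arcs remain available. A *shortcut* for $\beta$ is the sum of the arcs from $\beta_0$ to $\beta_j$, for some $2\le j\le k+1$. It has cost zero.

Suppose that $u_\beta$ is substituted using $I$. Its only violated row is $\beta_1$, so $\beta_1\in I$. Let $j\in\{2,\dots,k+1\}$ be least with $\beta_j\notin I$. Apply Lemma 4.2(i) with the permanent arcs from $\beta_1$ to $\beta_j$. It shows that a shortcut is created. Thus every tableau contains $u_\beta$ or a shortcut for $\beta$.

A walk that traverses a branch $\beta$ from a state $q$, using arcs and shortcuts, visits the $k+2$ nodes

$$q,\ \beta_0,\ \beta_{k+1},\dots,\beta_{2k}. \tag{4.1}$$

In particular, every closed walk of positive length visits more than $k$ nodes.

The run is finite, so $t$ is substituted. By Lemma 4.2(ii) with $m=0$, the step uses no forbidden row violated by $t$. By Lemma 3.2 it uses some $S_\sigma$. Fix such a $\sigma$, and regard $S_\sigma$ as the node of $t$.

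*Claim.* Let $v$ be $t$ or a $\sigma$-configuration, of age $a<\theta_\sigma(n)$. When $v$ is substituted, a $\sigma$-configuration of age at most $a+1$ is created.

Let the step use $I$. Follow computation $\sigma$ from the node of $v$, using arcs and shortcuts present in the tableau, and stop at the first node outside $I$. The computation has another branch to enter, so by (4.1) we stop before completing that branch. The nodes visited before stopping lie in $I$, and are therefore distinct.

Adding the traversed columns to $v$ gives a $\sigma$-configuration $w$ of age at most $a+1$, and Lemma 4.2 applies. The node of $w$ is outside $I$. Every other row violated by $w$ is forbidden, and so is also outside $I$. By Lemma 4.2(i), $w$ is a new column. This proves the claim.

Configurations are improving, so each one is eventually substituted. Starting from $t$, the claim supplies successive configurations until age $\theta_\sigma(n)$ is reached. Each step raises the age by at most one. □

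## 5. Finite Runs From Halting Computations

A Gomory step combines $v$ with every column that is negative in the chosen row, including all earlier by-products. We need an invariant that keeps these by-products harmless. Call a column *spent* if it has the following two properties.

- **(S1)** It has no negative entry in any row $\beta_1$ or in $D_0,\dots,D_{2k-1}$, and its drain entries have sum at least $1$.
- **(S2)** Either it is improving, or its cost lies in $\{-1,-2,-3\}$ and its entry in $D_{2k}$ is $-1$.

**Lemma 5.1.** *Suppose that every column is original, clean or spent. Let $v$ be a clean column of cost at least $4$ with no negative entry in any row $\beta_1$. If $v$ is substituted along a violated row $i$ that is not forbidden for it, every new column is clean or spent.*

*Proof.* Row $i$ is not a drain row. Hence a column $g$ with $g(i)<0$ is clean, spent, the outlet $h_i$, or a trap $h_{i,\gamma}$.

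If $g$ is clean, so is $g+\lambda v$. If $g$ is spent, then $g+\lambda v$ satisfies (S1) and has cost at least $-3+4>0$. The column $v+h_i$ satisfies (S1) and is improving.

Finally, suppose that row $i$ has a trap. Then $4\in\Gamma_i$, so $c(v)\ge5$. The column $v+h_{i,\gamma}$ satisfies (S1) and has entry $-1$ in $D_{2k}$. Its cost $c(v)-\gamma$ is at least $-3$, and is non-zero because $c(v)\notin\Gamma_i$. □

**Proposition 5.2.** *If $\theta_\sigma(n)<\infty$ for some $\sigma$, then $T_k(M,n)$ has a finite Gomory run.*

*Proof.* The run has three phases.

*Phase 1: following the machine.* Every step in this phase satisfies the hypotheses of Lemma 5.1, so we only track the clean columns. These arise from (2.1) with clean $g$.

Substitute $t$ along $S_\sigma$. The only new clean column is the first $\sigma$-configuration. Suppose inductively that the only non-original clean column is a $\sigma$-configuration $w$. Substitute $w$ along the row of its node. The new clean columns are the sums of $w$ with the arcs leaving that node.

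At a halting state there are no such arcs, and the phase ends. If there is one, we obtain the next configuration. Otherwise the node is a state testing a counter $r$. We obtain the next configuration $w'$ and a false column at the node $\beta_0$ of the wrong branch $\beta$. Substitute the false column along $\beta_0$. This produces one clean column $y$, at node $\beta_1$. There are two cases.

- If $x_r\ge1$, then $\beta$ has type zero $r$. The column $y$ has cost $4+r$ and violates $X_r^+$, which is not forbidden for it. Substitute it along this row. Since $w'(X_r^+)=x_r$, the clean columns negative there are exactly the $u_\alpha$ of type dec $r$. The new clean columns $y+u_\alpha$ have cost $8+r$.
- If $x_r=0$, then $\beta$ has type dec $r$. The column $y$ has cost $8$ and violates $X_r^-$, which is never forbidden. Substitute it along this row. Since $w'(X_r^-)=0$, the clean columns negative there are exactly the $u_\alpha$ of type inc $r$. The new clean columns $y+u_\alpha$ have cost $12$.

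In both cases the new clean columns have cost above $8$, entry $1$ in $E$, and no negative entry in any row $\beta_1$. Substitute each of them along $E$. No clean column is negative in $E$, so no clean column is created. Now $w'$ is again the only non-original clean column. As the computation halts, this phase is finite.

*Phase 2: removing the improving arcs.* Substitute each $u_\beta$ along $\beta_1$. By (S1), the only columns negative in this row are the arc $\beta_1\to\beta_2$ and the outlet $h_{\beta_1}$. The new columns are a shortcut of cost zero and the spent column $u_\beta+h_{\beta_1}$.

*Phase 3: draining.* All improving columns are now spent, and the following statements hold.

1. Every improving column has drain sum at least $1$.
2. For $j<2k$, the pump $p_j$ is the only column negative in $D_j$.
3. Every non-improving column negative in $D_{2k}$ has entry $-1$ there, negative cost, and non-negative drain sum.

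A step along $D_j$ with $j<2k$ just replaces $v$ by $v+p_j$. After finitely many such steps, every improving column vanishes on $D_0,\dots,D_{2k-1}$ and is positive in $D_{2k}$.

Now substitute one improving column $v$ along $D_{2k}$. All columns negative in this row are non-improving. By statement 3, the new columns have smaller cost than $v$, and their drain entries are non-negative with positive sum. Statements 1–3 persist, and we repeat.

Each repetition replaces one positive integer cost by finitely many smaller costs. By König's lemma the process ends, with no improving column left. □

## 6. Undecidability and Selection Rules

For part (c) of the theorem we must show that a rule cannot postpone its choice between $S_1$ and $S_2$ indefinitely.

**Lemma 6.1.** *Every Gomory run on $T_k(M,n)$ substitutes $t$.*

*Proof.* The run cannot stop while $t$ is present. Consider the steps made before $t$ is substituted. We claim that no new column is negative in a drain row or in a row $\beta_1$. We also claim that each new improving column has cost at most $4$ and exactly one positive entry, which equals $1$ and lies in a drain row.

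Both claims follow by induction from the list of possible steps.

- Substituting $u_\beta$ along $\beta_1$ gives one improving column, $u_\beta+h_{\beta_1}$.
- Substituting $v$ along $D_j$, $j<2k$, gives only $v+p_j$.
- Substituting $v$ along $D_{2k}$ gives $v+p_{2k}$, of cost $c(v)-1$, and sums of $v$ with traps, of cost at most zero.

Thus each $u_\beta$ starts a single line of improving columns, which ends after at most $1+4(2k+1)$ steps. □

*Proof of Theorem 2.2.* We use two classical facts. There are disjoint recursively enumerable sets $L_1,L_2\subseteq\mathbf Z_+$ such that no decidable set contains $L_1$ and avoids $L_2$ [Rog67, Chapter 7]. For every recursively enumerable set $L$, some two-counter machine halts from the counters $(2^e,0)$ exactly when $e\in L$ [Min67, Chapter 14].

Let $M$ be the disjoint union of such machines for $L_1$ and $L_2$, with start states $q_1$ and $q_2$. Put $T(n)=T_k(M,n)$. The assertions on the data follow from Table 1 and Lemma 3.1.

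(a) By Propositions 4.3 and 5.2, both kinds of finite run exist exactly when

$$\min\{\theta_1(n),\theta_2(n)\}<\infty.$$

Thus $2^e\in H$ if and only if $e\in L_1\cup L_2$. If $H$ were decidable, we could decide $L_1$: test membership in the union, and for a member enumerate both sets until it appears. This contradicts the choice of $L_1$ and $L_2$.

(b) Given such an $f$, Proposition 4.3 shows that $n\in H$ exactly when one of the two computations halts within $f(n)$ instructions. This would decide $H$.

(c) Fix a computable rule. On input $e$, run it on $T(2^e)$ until $t$ is substituted, which happens by Lemma 6.1. Accept $e$ if the chosen row is $S_1$. This defines a decidable set $L$.

Suppose that $e\in L_\sigma$ and that the rule stops on $T(2^e)$. Computation $3-\sigma$ does not halt, so by Proposition 4.3 the chosen row is $S_\sigma$. If the rule failed on only finitely many members of $H$, a finite modification of $L$ would therefore contain $L_1$ and avoid $L_2$. This is impossible. □

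*Remark 6.2.* The theorem concerns the substitution process of Tables 4 and 5 of [HKW03], which substitutes only improving columns and performs no pivots or LP-based deletions. The programs themselves are easy, as Lemma 3.1 shows. Since they are unbounded, the bounding row of [HKW03, Lemma 5.5] is not available.

Parts (a) and (b) hold for every class of steps that contains the Gomory steps and consists of $k$-local steps. We do not prove undecidability for the variant restricted to steps of type (a).

## 7. Tableaux Without Negative Reduced Costs

We finish by showing where finiteness can be decided. The starting point is that steps along a fixed row always come to an end.

**Lemma 7.1.** *Every sequence of Gomory steps along the same row $i$ is finite.*

*Proof.* A substituted column has a positive integer entry $v(i)$. By (2.1), it is replaced by finitely many columns with smaller entries in row $i$. Apply König's lemma. □

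*Example 7.2.* The length of such a sequence has no primitive recursive bound. Consider

$$\max\{\,nz_1-z_2-2z_3 : nz_1-z_2-2z_3\le0,\ z\in\mathbf Z_+^3\,\},\qquad n\ge3.$$

Each column is described by one integer, which is both its entry and its cost. Always substitute the least positive column. The column $-2$ remains unique.

Suppose that $m$ columns equal $-1$. Substituting $1$ creates one more of them and no improving column. Substituting $a\ge2$ creates one column $a-2$ and $m$ columns $a-1$. Let $G_a(m)$ count the columns $-1$ once $a$ and all its improving descendants are gone. With superscripts denoting iteration,

$$G_0(m)=m,\qquad G_1(m)=m+1,\qquad G_a(m)=G_{a-1}^{(m)}\bigl(G_{a-2}(m)\bigr).$$

Compare this with the Ackermann hierarchy $F_1(m)=m+1$, $F_a(m)=F_{a-1}^{(m)}(m)$. Induction gives $G_a\ge F_a$. Each step creates at most one column $-1$, so the run has at least $G_n(1)-1\ge F_{n-1}(2)-1$ steps.

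Call a set of columns of cost zero *closed* if every row in which one of them is positive also contains a negative entry of one of them. Unions of closed sets are closed. The largest closed set $Z$ is found by starting with all columns of cost zero and repeatedly discarding a column that is positive in a row where no remaining one is negative. Let $R$ be the set of rows on which all columns of $Z$ vanish.

**Theorem 7.3.** *Suppose that $c\ge0$ and that $z=0$ is optimal. The following are equivalent.*

- *(i) There is a finite Gomory run.*
- *(ii) There is a finite run in which each relaxation contains $\mathscr F_{\{i\}}$ for some row $i$.*
- *(iii) $c^\top z\le0$ for all $z\in\mathscr F_R$.*

*In particular, these properties are decidable.*

*Proof.* Clearly (i) implies (ii).

Suppose that (iii) fails. We show that every tableau of a run with relaxations as in (ii) has some $z\in\mathscr F_R$ of positive cost. Consider a step for row $i$. If $i\notin R$, some column of $Z$ is negative in row $i$. Adding copies of it makes $z$ satisfy row $i$ without changing its cost or its entries on $R$. So in all cases we may assume $z\in\mathscr F'$. By (F2), its entries and cost are again represented after the step. Hence an improving column always remains, and (ii) fails.

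Now assume (iii). We use only rows of $R$, so the columns of $Z$ never take part. All new columns are improving.

Order the columns of cost zero outside $Z$ as $s_1,\dots,s_p$, with rows $i_1,\dots,i_p\in R$, such that

$$s_l(i_l)>0,\qquad s_j(i_l)\ge0\quad\text{for } j\ge l.$$

This is possible because, after $s_1,\dots,s_{l-1}$ have been removed, the remaining columns of cost zero do not form a closed set. In a row witnessing this, no column of $Z$ is negative, hence none is positive. So that row lies in $R$.

To *clear* a row means to make Gomory steps along it until no improving column violates it. This is finite by Lemma 7.1. A *round* first clears every row of $R$ and then clears $i_p,\dots,i_1$ in this order. Suppose that improving columns survive every round.

Identify each column with its vector $z$ in the original variables. By (iii), each improving column violates a row of $R$. All improving columns present at the start of a round are therefore substituted during it. A new column has larger $\ell_1$-norm than the column it replaces, so the least norm of an improving column tends to infinity.

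There is a constant $K$ such that every improving column satisfying row $i_l$ obeys

$$z_{s_l}\le K\bigl(c^\top z+z_{s_1}+\dots+z_{s_{l-1}}\bigr). \tag{7.1}$$

Indeed, the negative coefficients of that row belong to $s_1,\dots,s_{l-1}$ or to variables of positive cost, and $c^\top z\ge1$. Clearing $i_{l-1},\dots,i_1$ only combines improving columns with each other and with $s_1,\dots,s_{l-1}$. This preserves (7.1). Hence, at the end of each round, all improving columns satisfy $\|z\|_1\le K'c^\top z$ for a constant $K'$.

Let

$$P_m=\operatorname{conv}\{\,z/c^\top z : z\text{ improving after }m\text{ steps}\,\}+\operatorname{cone}\{e^{s_1},\dots,e^{s_p}\}.$$

These closed convex subsets of the non-negative orthant decrease with $m$, and each meets the $\ell_1$-ball of radius $K'$. Their intersection $P$ is therefore non-empty.

Choose a strictly positive vector $\omega$ whose minimum over $P$ is attained at a unique point $x^*$. Such a vector exists: the concave function $\omega\mapsto\min_{x\in P}\omega^\top x$ is differentiable at some positive $\omega$, and every minimizer is a supergradient there.

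The minimum of $\omega$ over $P_m$ is attained at $x^m=z^m/c^\top z^m$ for some improving column $z^m$. Since $\omega^\top x^m\le\omega^\top x^*$, the sequence $(x^m)$ is bounded, and its accumulation points minimize $\omega$ over $P$. Thus $x^m\to x^*$. As $\|z^m\|_1\to\infty$, we also have $c^\top z^m\to\infty$.

Fix $i\in R$. For the infinitely many $m$ at which row $i$ has just been cleared,

$$A_ix^m\le b_i/c^\top z^m.$$

Consequently $A_Rx^*\le0$, $x^*\ge0$ and $c^\top x^*=1$. This rational system has a rational solution, and a positive integral multiple of it contradicts (iii). So the rounds end, which proves (i). □

In Example 5.4 of [HKW03], the two columns of cost zero form a closed set and $R$ is empty. Theorem 7.3 shows that no choice of one-row relaxations terminates there. It also shows that, for $c\ge0$ and an optimal basic solution, closed sets are the only obstruction. With negative costs, as in section 4, such an obstruction can be created during the run.
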